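\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}[2]{\langle #1\rangle_{#2}}
\allowdisplaybreaks

\begin{document}

\title{Instance-Optimal Contraction of Private Quantum Channels and the Sample Complexity of Private Quantum Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constant factors, how many copies are needed to distinguish two quantum states under $(\eps,\delta)$-quantum local differential privacy (QLDP). The result holds for every pair of states in every finite dimension, all $\eps>0$ and $\delta\in[0,1)$, and all type~I and type~II error probabilities at most $1/3$, however unbalanced. It closes the gap between the bounds of Nuradha and Wilde and of Cheng, Hirche, and Rouz\'e, and it remains valid when the private channels are chosen adaptively. For $\delta=0$, privacy costs as much as replacing each copy, with probability $e^{-\eps}$, by a least favorable fixed state. We also give the answer as an explicit sum of regularized $\chi^2$-divergences. These results follow from matching bounds on the largest Petz--R\'enyi divergence that a private channel can retain from a given pair of states, and we obtain such bounds for the relative entropy and the Bures distance as well. Achievability rests on a new $\eps$-QLDP mechanism with a quantum output of dimension $O((1+\eps)^2)$. Quantum outputs are necessary: private measurements can need more copies by a factor of order $1+\eps$, and this factor is the worst possible.
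\end{abstract}

\tableofcontents

\section{Introduction}

Local differential privacy (LDP) lets individuals contribute data without trusting the party who collects it, because every sample is randomized before release. Its statistical price is governed by how much the randomization contracts divergences \cite{DJW,KOV}. Quantum local differential privacy (QLDP) imposes the same requirement on a quantum channel, against all measurements of its output \cite{HRF}.

Binary hypothesis testing is the simplest task for which one can ask what this price is. In the classical setting with constant error probability and $\eps\leq1$, the sample complexity is of order $(\eps\,\mathrm{TV})^{-2}$, where $\mathrm{TV}$ is the total-variation distance \cite{DJW}. For larger $\eps$, Pensia, Asadi, Jog, and Loh \cite{PAJL} settled the case of binary distributions, and showed that the total-variation and Hellinger distances do not determine the answer in general. An optimal classical $\eps$-LDP mechanism can be computed by dynamic programming \cite{GNCI}. Kazemi, Pensia, and Jog \cite{KPJ} reduced the classical problem with general priors and errors to maximizing one R\'enyi divergence over the allowed channels.

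In the quantum setting, Nuradha and Wilde \cite[Theorem~4]{NW} bounded the number $\SC^\eps$ of privatized copies needed to distinguish $\rho$ from $\sigma$. For constant priors and error probability, their result reads
\begin{equation}\label{eq:NW}
\max\left\{\frac{1}{d_B^2},\ \frac{\coth^2(\eps/2)}{T}\right\}\ \lesssim\ \SC^\eps\ \lesssim\ \frac{\coth^2(\eps/2)}{T^2},
\end{equation}
where $T$ and $d_B$ are the normalized trace distance and the Bures distance of the two states. Independently, Cheng, Hirche, and Rouz\'e \cite{CHR} obtained the same upper bound and, among other results, a lower bound of order $e^\eps/((e^\eps-1)^2T^2)$. Together these settle the constant-error case for $\eps\leq 1$; see \cite[Theorem~16]{NBL} for a recent combined statement. For large $\eps$, the upper and lower bounds can differ by a factor of order $e^\eps$. Tight general bounds, the case $\delta>0$, asymmetric testing, and the value of adaptive strategies are all raised as open questions in \cite{NW}.

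\subsection{Contributions}

We answer these four questions up to universal constants. For a state $\omega$, define
\begin{equation}\label{eq:R}
\xi_\omega:=(1-e^{-\eps})\,\xi+e^{-\eps}\omega,\qquad
\cR_\omega(\xi):=(1-\delta)\,\xi_\omega\oplus\delta\,\xi .
\end{equation}
The channel $\cR_\omega$ contaminates its input state $\xi$ with $\omega$, except on a flagged event of probability $\delta$. It is in general far from private. Nevertheless, our main result (Theorem~\ref{thm:SC}) states that, for error probabilities $0<\alpha_2\leq\alpha_1\leq1/3$,
\begin{equation}\label{eq:intro}
\SC^{\eps,\delta}_{(\rho,\sigma)}(\alpha_1,\alpha_2)\ \asymp\ \max_\omega\ \SC_{(\cR_\omega(\rho),\cR_\omega(\sigma))}(\alpha_1,\alpha_2)\ \asymp\ \left\lceil\frac{\ln(1/\alpha_2)}{\Gamma_\lambda}\right\rceil .
\end{equation}
The middle term is a non-private sample complexity. In the last term $\lambda=\ln\alpha_1/\ln(\alpha_1\alpha_2)$, and $\Gamma_\lambda$, defined in \eqref{eq:Gamma}, is computed from convex programs on the input space, with no optimization over channels. Adaptive protocols obey the same formula.

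The source of \eqref{eq:intro} is a two-sided contraction result for each pair of states (Theorem~\ref{thm:contraction}). It also determines, up to constants, the largest privatized Bures distance and the optimal private Stein exponent (Corollary~\ref{cor:Stein}). Its two main ingredients are a mechanism that compresses an arbitrary pair of states coherently before adding noise (Proposition~\ref{prop:mech}), and a converse that splits an $(\eps,\delta)$-QLDP channel's contribution into a pure-privacy term and a term proportional to $\delta$ (Proposition~\ref{prop:converse}).

The upper bounds of \cite{NW,CHR} come from measuring each copy and randomizing the outcome. No scheme of this kind attains \eqref{eq:intro} in general. For $\delta=0$, the worst-case loss from classical outputs is of order $\min\{1+\eps,1/\lambda\}$, and it already occurs for two pure qubit states (Theorem~\ref{thm:adv}).

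\textit{Note on related work}: Further contraction bounds for private quantum channels appear in \cite{WDH,NGH}. Quantum advantages for privatizing \emph{classical} data, in tests with multiple or composite hypotheses, are studied in \cite{Yoshida} and the references there. Links between LDP and contamination models were explored classically in \cite{LBY}. The trace-distance contraction factor $1-(1-\delta)e^{-\eps}$ of $\cR_\omega$ is the bound proved for private channels in \cite{AAC,HRF}.

We borrow several ideas. Quadratic variational formulas for quantum divergences appear in \cite{Kosaki,LR}. Rounding to dyadic levels is used for classical likelihood ratios in \cite{PJL,PAJL}. Releasing the input with probability $\delta$ is a standard device \cite{KOV}. The choice of $\lambda$ and the reduction in Lemma~\ref{lem:testing} are those of \cite{KPJ}, carried over to quantum states.

\subsection{Organization}

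Section~\ref{sec:background} fixes notation and introduces the regularized divergences. Section~\ref{sec:contraction} contains the mechanism and the contraction bounds. Section~\ref{sec:testing} applies them to hypothesis testing, and Section~\ref{sec:conclusion} lists what remains open. Two elementary lemmas are proved in the appendices.

\section{Notation and Background}\label{sec:background}

\subsection{Notation}

All Hilbert spaces are finite dimensional. We write $\|X\|$ for the operator norm, $|X|:=\sqrt{X^\dagger X}$, $\re X:=(X+X^\dagger)/2$, and $\ev{X}{\xi}:=\Tr[\xi X]$. The adjoint of a map $\cN$ is $\cN^\dagger$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only universal constants, which depend on no state, dimension, privacy parameter, or error probability.

We fix distinct states $\rho,\sigma$ and parameters $\eps>0$, $\delta\in[0,1)$, and set
\begin{equation}
\Delta:=\rho-\sigma,\quad T:=\tfrac12\|\Delta\|_1,\quad K:=e^\eps,\quad J:=\lceil\log_2K\rceil,\quad
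\kappa:=\frac{K}{(K-1)^2}=\frac1{4\sinh^2(\eps/2)}.
\end{equation}
Note that $1/K\leq\kappa\leq1/\eps^2$, and that $\kappa K\leq3$ if $\eps\geq1$. The operator $\Delta/T$ is a difference of two states.

The Stinespring representation gives, for every completely positive map $\Phi$, the Schwarz inequality
\begin{equation}\label{eq:Schwarz}
\Phi(Z_1^\dagger Z_2)^\dagger\,\Phi(Z_1^\dagger Z_2)\leq\|\Phi(Z_1^\dagger Z_1)\|\ \Phi(Z_2^\dagger Z_2).
\end{equation}

\subsection{Quantum Divergences}

For $\lambda\in(0,1/2]$, the Petz--R\'enyi divergence of order $1-\lambda$ is
\begin{equation}
D_{1-\lambda}(\rho\|\sigma):=-\frac1\lambda\ln Q_\lambda(\rho,\sigma),\qquad Q_\lambda(\rho,\sigma):=\Tr[\rho^{1-\lambda}\sigma^\lambda].
\end{equation}
The quantity $Q_\lambda$ is additive under direct sums, multiplicative under tensor products, and non-decreasing under channels \cite{Petz}. It is convex in $\lambda$. As $\lambda\to0$, the ratio $(1-Q_\lambda)/\lambda$ tends to the relative entropy $D(\rho\|\sigma)\in[0,\infty]$.

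If a test $0\leq M\leq I$ has errors $a=\ev{I-M}{\rho}$ and $b=\ev{M}{\sigma}$, then data processing gives
\begin{equation}\label{eq:binary}
Q_\lambda(\rho,\sigma)\leq a^{1-\lambda}+b^\lambda .
\end{equation}
Conversely, by the quantum Chernoff inequality \cite{ANSV}, for each $\gamma>0$ there is a projection $P$ with
\begin{equation}\label{eq:Chernoff}
\ev{I-P}{\rho}+\gamma\ev{P}{\sigma}\leq\gamma^\lambda Q_\lambda(\rho,\sigma).
\end{equation}
The fidelity $F:=\|\sqrt\rho\sqrt\sigma\|_1^2$ satisfies $F\leq Q_{1/2}\leq\sqrt F$ \cite{ANSV}. Hence $d_B^2:=2(1-\sqrt F)\asymp1-Q_{1/2}$.

\begin{definition}[Regularized $\chi^2$-Divergences]
For $t>0$, $k\geq0$, and an operator $X$, not necessarily Hermitian, let
\begin{equation}
c_t^k(X):=\ev{XX^\dagger}{\rho}+t\ev{X^\dagger X}{\sigma}+tk\|X\|^2 .
\end{equation}
For $L\in\{1,2,\dots,\infty\}$, define
\begin{equation}\label{eq:chi}
\chi_t^k(\rho\|\sigma):=\sup_X\left\{2\re\ev{X}{\Delta}-c_t^k(X)\right\},\qquad
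S_L^k(\rho\|\sigma):=\sum_{0\leq m<L}\chi^k_{2^m}(\rho\|\sigma).
\end{equation}
We drop the superscript when $k=0$, and the arguments when they are $\rho$ and $\sigma$.
\end{definition}

Optimizing over complex multiples of $X$ shows that $\chi_t^k$ is the least number for which
\begin{equation}\label{eq:ratio}
|\ev{X}{\Delta}|^2\leq\chi_t^k\,c_t^k(X)\quad\text{for all }X,
\end{equation}
and that a maximizer in \eqref{eq:chi} satisfies $\ev{X}{\Delta}=c_t^k(X)=\chi_t^k$.

\begin{lemma}[Basic Properties]\label{lem:basic}
The supremum in \eqref{eq:chi} is attained, and the following hold.
\begin{enumerate}
\item[(a)] $\chi_t^k$ is non-increasing in $t$ and in $k$, and $t\chi_t^k$ is non-decreasing in $t$.
\item[(b)] $\chi_t^k\geq4T^2/(1+t+tk)$. If $k>0$, then $\chi_t^k\leq4T^2/(tk)$.
\item[(c)] If $\rho=\sum_ir_i|e_i\rangle\!\langle e_i|$ and $\sigma=\sum_js_j|f_j\rangle\!\langle f_j|$ in orthonormal bases, then, with $0/0:=0$,
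\begin{equation}\label{eq:spectral}
\chi_t=\sum_{i,j}|\langle e_i|f_j\rangle|^2\frac{(r_i-s_j)^2}{r_i+ts_j}.
\end{equation}
In particular, $\chi_t(\bigoplus_jw_j\rho_j\|\bigoplus_jw_j\sigma_j)=\sum_jw_j\chi_t(\rho_j\|\sigma_j)$ for probabilities $w_j$.
\item[(d)] $S_L^k\leq j\sum_{0\leq m<L}\chi^k_{2^{jm}}$ for every integer $j\geq1$.
\item[(e)] $\sum_{m\geq J}\chi^\kappa_{2^m}\leq6\chi_1^\kappa$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

Property (d) is central to what follows. It allows us to replace $t$ by a fixed power of $t$ at the cost of a constant factor.

\begin{lemma}[Dyadic Decomposition]\label{lem:dyadic}
For any two states, $\lambda\in(0,1/2]$, and $L=\lceil1/\lambda\rceil$,
\begin{equation}
\frac{\lambda}{60}S_L\leq1-Q_\lambda\leq4\lambda S_L .
\end{equation}
Consequently, $S_\infty/60\leq D\leq4S_\infty$.
\end{lemma}
\begin{IEEEproof}
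See Appendix~\ref{app:dyadic}.
\end{IEEEproof}

\subsection{Privacy Models}

\begin{definition}[Quantum Local Differential Privacy \cite{HRF}]
A channel $\cA$ is $(\eps,\delta)$-QLDP if $\ev{M}{\cA(\xi)}\leq K\ev{M}{\cA(\xi')}+\delta$ for all states $\xi,\xi'$ and all $0\leq M\leq I$. We denote by $\cB^{\eps,\delta}$ the set of such channels, with arbitrary output dimension, and put $\cB^\eps:=\cB^{\eps,0}$.
\end{definition}

By rescaling, every $\cA\in\cB^{\eps,\delta}$ satisfies
\begin{equation}\label{eq:priv}
\|\cA^\dagger(Z)\|=\max_\xi\ev{Z}{\cA(\xi)}\leq K\ev{Z}{\cA(\xi')}+\delta\|Z\|
\end{equation}
for all $Z\geq0$ and all states $\xi'$. If $\cA\in\cB^\eps$, then the channel
\begin{equation}
\cA^\delta(\xi):=(1-\delta)\cA(\xi)\oplus\delta\,\xi
\end{equation}
belongs to $\cB^{\eps,\delta}$. The \emph{binary mechanism} of a projection $P$ measures $\{P,I-P\}$ and flips the outcome with probability $1/(K+1)$. It belongs to $\cB^\eps$, and it is the mechanism used in \cite{NW,CHR}.

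\section{Instance-Optimal Contraction under Privacy Constraints}\label{sec:contraction}

We first construct a private mechanism and then bound all private channels. Next we show that least favorable contamination obeys the same estimates. Summing over dyadic values of $t$ gives the contraction theorem.

\subsection{A Private Mechanism with Quantum Output}

Depolarizing the input directly requires noise that grows with its dimension. We therefore compress first. The compression keeps the optimizers of \eqref{eq:chi} at all relevant scales, although they need not commute. It does so by storing their expectations in off-diagonal entries of the output state.

\begin{proposition}[QLDP Mechanism]\label{prop:mech}
There is $\cA_*\in\cB^\eps$, depending only on $\rho,\sigma,\eps$ and having output dimension at most $(J+1)^2+1$, such that for all integers $m\geq0$,
\begin{equation}\label{eq:mech}
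\chi_{2^m}(\cA_*(\rho)\|\cA_*(\sigma))\geq\frac{\chi^\kappa_{8^m}}{15000}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
If $\eps<1$, take the binary mechanism of the projection onto the positive eigenspace of $\Delta$. Its outputs have trace distance $T\tanh(\eps/2)$. By Lemma~\ref{lem:basic}(b), the left side of \eqref{eq:mech} is at least $2^{1-m}T^2\tanh^2(\eps/2)$, whereas $\chi^\kappa_{8^m}\leq16\cdot8^{-m}T^2\sinh^2(\eps/2)$. This proves the claim, since $8\cosh^2(1/2)<11$. From now on let $\eps\geq1$, so that $J\geq2$.

\underline{Compression:}
For $0\leq m<J$, choose $X_m$ with
\begin{equation}
c^\kappa_{8^m}(X_m)=1,\qquad|\ev{X_m}{\Delta}|^2=\chi^\kappa_{8^m}.
\end{equation}
Then $\ev{X_mX_m^\dagger}{\rho}\leq1$, $\ev{X_m^\dagger X_m}{\sigma}\leq8^{-m}$, and $\|X_m\|^2\leq8^{-m}K$. Thus
\begin{equation}
G:=\frac12\sum_{m=0}^{J-1}4^mX_m^\dagger X_m
\end{equation}
satisfies $\ev{G}{\sigma}\leq1$ and $\|G\|\leq K\leq2^J$. Let $\Pi_0$ be the spectral projection of $G$ for $[0,1]$, and let $\Pi_l$ be the one for $(2^{l-1},2^l]$, where $1\leq l\leq J$. The rounded operator $\widetilde G:=\sum_l2^l\Pi_l$ is invertible and obeys $G\leq\widetilde G\leq2G+I$. In particular $X_m^\dagger X_m\leq2\cdot4^{-m}\widetilde G$, that is, $\|X_m\widetilde G^{-1/2}\|^2\leq2\cdot4^{-m}$. Therefore
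\begin{equation}\label{eq:Gtilde}
\ev{\widetilde G}{\sigma}\leq3,\qquad X_m\widetilde G^{-1}X_m^\dagger\leq2\cdot4^{-m}I.
\end{equation}

The output space has an orthonormal basis consisting of a vector $|\bot\rangle$ and vectors $|l,i\rangle$, where $0\leq l\leq J$ and $i\in\{*,0,\dots,J-1\}$. Its dimension is $d=(J+1)^2+1\leq5\cdot2^{J-1}\leq5K$. Define
\begin{equation}
B_{l,*}:=\Pi_l,\qquad B_{l,m}:=2^{(m-l)/2}\,\Pi_lX_m^\dagger,\qquad
\cN(\xi):=\sum_{l}\sum_{i,j}\Tr[B_{l,i}\,\xi\,B_{l,j}^\dagger]\ |l,i\rangle\!\langle l,j|.
\end{equation}
The map $\cN$ is completely positive, because $\cN(\xi)$ is a partial trace of $\sum_lU_l\xi U_l^\dagger$ with $U_l:=\sum_i|l,i\rangle\otimes B_{l,i}$. Its adjoint satisfies $\cN^\dagger(|l,j\rangle\!\langle l,i|)=B_{l,j}^\dagger B_{l,i}$. By \eqref{eq:Gtilde},
\begin{equation}
\cN^\dagger(I)=I+\sum_{m=0}^{J-1}2^mX_m\widetilde G^{-1}X_m^\dagger\leq5I.
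\end{equation}
Hence $\cM(\xi):=\frac15\cN(\xi)+\left(\Tr[\xi]-\frac15\Tr[\cN(\xi)]\right)|\bot\rangle\!\langle\bot|$ is a channel.

\underline{Privacy:}
Define the channel
\begin{equation}
\cA_*(\xi):=\frac1z\left(\cM(\xi)+\frac{\Tr[\xi]}{K-1}I\right),\qquad z:=1+\frac d{K-1}\leq11,
\end{equation}
where we used $K-1\geq K/2$. For every state $\xi$ we have $0\leq\cM(\xi)\leq I$, and so
\begin{equation}
\frac{1}{z(K-1)}I\leq\cA_*(\xi)\leq\frac{K}{z(K-1)}I.
\end{equation}
It follows that $\cA_*\in\cB^\eps$.

\underline{Utility:}
For $m<J$, let $Y_m:=\sum_l2^{(l-m)/2}|l,m\rangle\!\langle l,*|$. Since $\sum_l\Pi_l=I$,
\begin{equation}
\cN^\dagger(Y_m)=X_m,\qquad\cN^\dagger(Y_mY_m^\dagger)=X_mX_m^\dagger,\qquad\cN^\dagger(Y_m^\dagger Y_m)=2^{-m}\widetilde G.
\end{equation}
Also $\Tr[Y_m^\dagger Y_m]\leq2^{J+1-m}\leq4K2^{-m}$. We obtain $\ev{Y_m}{\cA_*(\Delta)}=\ev{X_m}{\Delta}/(5z)$ and
\begin{equation}
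\ev{Y_mY_m^\dagger}{\cA_*(\rho)}+2^m\ev{Y_m^\dagger Y_m}{\cA_*(\sigma)}
\leq\frac1z\left(\frac{1+3}{5}+\frac{(1+2^m)\,4K2^{-m}}{K-1}\right)\leq\frac{17}z .
\end{equation}
Applying \eqref{eq:ratio} to the output states gives
\begin{equation}\label{eq:smallm}
\chi_{2^m}(\cA_*(\rho)\|\cA_*(\sigma))\geq\frac{\chi^\kappa_{8^m}}{425z}\geq\frac{\chi^\kappa_{8^m}}{5000}\qquad(0\leq m<J).
\end{equation}
For $m\geq J$, Lemma~\ref{lem:basic}(b) and $1/K\leq\kappa\leq1$ give
\begin{equation}
\chi^\kappa_{8^m}\leq4T^2K8^{-m}\leq4T^22^{-m}\leq3\cdot2^{-m}\chi_1^\kappa .
\end{equation}
By Lemma~\ref{lem:basic}(a), the left side of \eqref{eq:mech} is at least $2^{-m}\chi_1(\cA_*(\rho)\|\cA_*(\sigma))$. The case $m=0$ of \eqref{eq:smallm} completes the proof.
\end{IEEEproof}

\subsection{Contraction under $(\eps,\delta)$-QLDP Channels}

\begin{proposition}[Converse at a Single Scale]\label{prop:converse}
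For all $\cA\in\cB^{\eps,\delta}$ and $t\geq1$,
\begin{equation}
\chi_{t^3}(\cA(\rho)\|\cA(\sigma))\leq70\left(\chi_t^\kappa+\delta\chi_t\right).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Write $\rho',\sigma',\Delta'$ for the images of $\rho,\sigma,\Delta$ under $\cA$. Let $v:=\chi_{t^3}(\rho'\|\sigma')$, which we may assume is positive. A maximizer $Y$ satisfies
\begin{equation}\label{eq:opt}
v=\ev{Y}{\Delta'}=\ev{YY^\dagger}{\rho'}+t^3\ev{Y^\dagger Y}{\sigma'}.
\end{equation}
Split a singular value decomposition of $Y$ as $Y=Y_0+Y_1$, where $Y_1$ contains the terms whose singular value $y$ satisfies $\delta y^2>Kv/t^2$. Then
\begin{equation}\label{eq:split}
Y^\dagger Y=Y_0^\dagger Y_0+Y_1^\dagger Y_1,\qquad YY^\dagger=Y_0Y_0^\dagger+Y_1Y_1^\dagger,\qquad\delta\|Y_0\|^2\leq\frac{Kv}{t^2}.
\end{equation}
If $\delta=0$, then $Y_1=0$. Put $X_i:=\cA^\dagger(Y_i)$, so that $\ev{X_i}{\Delta}=\ev{Y_i}{\Delta'}$.

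\underline{Large singular values:}
Let $P$ and $P'$ be the support projections of $Y_1^\dagger Y_1$ and $Y_1Y_1^\dagger$. We have $P\leq\frac{\delta t^2}{Kv}Y^\dagger Y$ and $P'\leq\frac{\delta t^2}{Kv}YY^\dagger$. By \eqref{eq:opt}, $\ev{P}{\sigma'}\leq\delta/K$ and $\ev{P'}{\rho'}\leq\delta t^2/K$. Privacy in the form \eqref{eq:priv} now gives
\begin{equation}
\|\cA^\dagger(P)\|\leq2\delta,\qquad\|\cA^\dagger(P')\|\leq2\delta t^2 .
\end{equation}
Applying \eqref{eq:Schwarz} to the products $Y_1^\dagger=PY_1^\dagger$ and $Y_1=P'Y_1$ yields
\begin{equation}
X_1X_1^\dagger\leq2\delta\,\cA^\dagger(YY^\dagger),\qquad X_1^\dagger X_1\leq2\delta t^2\cA^\dagger(Y^\dagger Y).
\end{equation}
Thus $c_t(X_1)\leq2\delta v$ by \eqref{eq:opt}, and \eqref{eq:ratio} gives
\begin{equation}\label{eq:large}
|\ev{Y_1}{\Delta'}|\leq\sqrt{2v\,\delta\chi_t}.
\end{equation}

\underline{Small singular values:}
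We claim that
\begin{equation}\label{eq:small}
\re\ev{Y_0}{\Delta'}\leq5\sqrt v\left(\sqrt{\chi_t^\kappa}+\sqrt{\delta\chi_t}\right).
\end{equation}
Suppose first that $\eps\geq1$. Since $\cA^\dagger$ is unital, \eqref{eq:Schwarz} gives $c_t(X_0)\leq v$. Together with \eqref{eq:priv} and \eqref{eq:split}, it also gives
\begin{equation}
\|X_0\|^2\leq\|\cA^\dagger(Y_0^\dagger Y_0)\|\leq\frac{Kv}{t^3}+\frac{Kv}{t^2}.
\end{equation}
Hence $c_t^\kappa(X_0)\leq(1+2\kappa K)v\leq7v$, and \eqref{eq:small} follows from \eqref{eq:ratio}.

Suppose now that $\eps<1$. Write the singular value decomposition $Y_0=\sum_iy_i|a_i\rangle\!\langle b_i|$, and let
\begin{equation}
W:=\tfrac12\left(t^{1/2}|Y_0|+t^{-1/2}|Y_0^\dagger|\right).
\end{equation}
Then $W\pm\re Y_0=\frac12\sum_iy_i|w_i^\pm\rangle\!\langle w_i^\pm|\geq0$, where $|w_i^\pm\rangle:=t^{1/4}|b_i\rangle\pm t^{-1/4}|a_i\rangle$. By \eqref{eq:split},
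\begin{equation}
\delta\|W\|\leq\delta\sqrt t\,\|Y_0\|\leq\sqrt{e\delta}\sqrt{v/t}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:opt}, $\ev{|Y_0|}{\sigma'}\leq\sqrt{v/t^3}$ and $\ev{|Y_0^\dagger|}{\rho'}\leq\sqrt v$. Apply \eqref{eq:priv} to $|Y_0|$ with $\xi'=\sigma$, and to $|Y_0^\dagger|$ with $\xi'=\rho$. This shows that every output state $\mu$ of $\cA$ satisfies
\begin{equation}
\ev{W}{\mu}\leq\left(e+\sqrt{e\delta}\right)\sqrt{v/t}.
\end{equation}
For output states $\mu,\nu$ and $0\leq Z\leq W$, inequality \eqref{eq:priv} gives $\ev{Z}{\nu}\geq(\ev{Z}{\mu}-\delta\|Z\|)/K$. As $1-1/K\leq\eps<1$,
\begin{equation}\label{eq:osc}
\ev{Z}{\mu}-\ev{Z}{\nu}\leq\eps\ev{W}{\mu}+\delta\|W\|\leq\left(e\eps+2\sqrt{e\delta}\right)\sqrt{v/t}.
\end{equation}
The operator $\re Y_0$ is the difference of the two operators $(W\pm\re Y_0)/2$, both of which lie between $0$ and $W$. Moreover, $\Delta'/T$ is a difference of two output states. Using \eqref{eq:osc} twice, we get
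\begin{equation}
\re\ev{Y_0}{\Delta'}\leq2T\left(e\eps+2\sqrt{e\delta}\right)\sqrt{v/t}.
\end{equation}
Lemma~\ref{lem:basic}(b) and $\kappa\leq\eps^{-2}$ give $\chi_t^\kappa\geq4\eps^2T^2/(3t)$ and $\chi_t\geq2T^2/t$. Since $e\sqrt3<5$ and $4\sqrt{e/2}<5$, this proves \eqref{eq:small}.

Adding \eqref{eq:large} and \eqref{eq:small} gives $\sqrt v\leq5\sqrt{\chi_t^\kappa}+(5+\sqrt2)\sqrt{\delta\chi_t}$. The proposition follows from the Cauchy--Schwarz inequality, because $25+(5+\sqrt2)^2<70$.
\end{IEEEproof}

\subsection{Least Favorable Contamination}

\begin{proposition}[Contamination and Regularization]\label{prop:cont}
For all states $\omega$ and all $t\geq1$, we have $\chi_t(\rho_\omega\|\sigma_\omega)\geq\chi_t^\kappa/4$. Moreover, there is one state $\omega_*$ such that $\chi_{4^m}(\rho_{\omega_*}\|\sigma_{\omega_*})\leq2\chi_{2^m}^\kappa$ for all integers $m\geq0$.
\end{proposition}

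\begin{IEEEproof}
We have $\rho_\omega-\sigma_\omega=(1-1/K)\Delta$. Dividing \eqref{eq:ratio} for this pair by $(1-1/K)^2$ shows that $\chi_t(\rho_\omega\|\sigma_\omega)$ is the least number $\chi$ such that $|\ev{X}{\Delta}|^2\leq\chi\,g_{t,\omega}(X)$ for all $X$, where
\begin{equation}
g_{t,\omega}(X):=\frac{K}{K-1}c_t(X)+\kappa\ev{XX^\dagger+tX^\dagger X}{\omega}.
\end{equation}
Since $K/(K-1)\leq1+\kappa$ and $c_t(X)\leq2t\|X\|^2$, we have $g_{t,\omega}(X)\leq c_t(X)+4t\kappa\|X\|^2\leq4c_t^\kappa(X)$. This proves the first claim.

For the second, fix $t=2^m$ and consider
\begin{equation}
f(X,\omega):=2\re\ev{X}{\Delta}-c_t(X)-t\kappa\ev{X^\dagger X}{\omega}.
\end{equation}
This function is continuous, concave in $X$, and affine on the compact convex set of states. By Sion's minimax theorem \cite{Sion}, $\min_\omega\sup_Xf=\sup_X\min_\omega f=\chi_t^\kappa$. A minimizing state $\omega_m$ therefore satisfies, for all $X$,
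\begin{equation}\label{eq:omegam}
|\ev{X}{\Delta}|^2\leq\chi^\kappa_{2^m}\left(c_{2^m}(X)+2^m\kappa\ev{X^\dagger X}{\omega_m}\right).
\end{equation}
Let $\omega_*:=\sum_{m\geq0}2^{-m-1}\omega_m$. Then $4^m\omega_*\geq2^{m-1}\omega_m$, so the expression in parentheses in \eqref{eq:omegam} is at most $2g_{4^m,\omega_*}(X)$.
\end{IEEEproof}

\subsection{Contraction of R\'enyi Divergences, Bures Distance, and Relative Entropy}

For $\lambda\in(0,1/2]$, define
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\Psi_\lambda:=\sum_{m=0}^{\lceil1/\lambda\rceil-1}\left(\chi^\kappa_{2^m}+\delta\,\chi_{2^m}\right),\qquad
\theta_\lambda:=\max\left\{Q_\lambda(\rho,\sigma),\,(1-\delta)e^{-\lambda\eps}\right\},\\
\Gamma_\lambda:=\Psi_\lambda\ln\frac{e}{\theta_\lambda}.
\end{gathered}
\end{equation}
The logarithmic factor matters only when the privatized states can be almost orthogonal. The following lemma controls that regime.

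\begin{lemma}[Almost Orthogonal Outputs]\label{lem:far}
Both of the numbers
\begin{equation}
x_{\mathrm{priv}}:=\inf_{\cA\in\cB^{\eps,\delta}}Q_\lambda(\cA(\rho),\cA(\sigma)),\qquad
x_{\mathrm{cont}}:=\max_\omega Q_\lambda(\cR_\omega(\rho),\cR_\omega(\sigma))
\end{equation}
lie in $[\theta_\lambda,4\theta_\lambda^{1/4}]$. The upper bound on $x_{\mathrm{priv}}$ is met by $\cA^\delta$ for some binary mechanism $\cA$.
\end{lemma}

\begin{IEEEproof}
\underline{Lower bound:}
Both numbers are at least $Q_\lambda(\rho,\sigma)$ by data processing. For $\cA\in\cB^{\eps,\delta}$, inequality \eqref{eq:Chernoff} with $\gamma=K$ gives
\begin{equation}
K^\lambda Q_\lambda(\cA(\rho),\cA(\sigma))\geq1-\ev{P}{\cA(\rho)}+K\ev{P}{\cA(\sigma)}\geq1-\delta .
\end{equation}
For $\omega=\rho$, we have $\rho_\omega=\rho$ and $\sigma_\omega\geq\rho/K$. Operator monotonicity of $x\mapsto x^\lambda$ then gives $x_{\mathrm{cont}}\geq(1-\delta)K^{-\lambda}$.

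\underline{Upper bound:}
Let $r:=\max\{Q_\lambda(\rho,\sigma),K^{-\lambda}\}\leq1$. By \eqref{eq:Chernoff} with $\gamma=r^{-1/(2\lambda)}$, some projection $P$ has errors $a\leq r^{1/2}$ and $b\leq r^{1/(2\lambda)}$. Passing to the binary mechanism of $P$ increases each error by at most $1/K\leq r^{1/\lambda}$. The same is true of contaminating the input by any $\omega$. In either case, \eqref{eq:binary} bounds $Q_\lambda$ of the resulting pair by
\begin{equation}
(2r^{1/2})^{1/2}+(2r^{1/(2\lambda)})^\lambda\leq3r^{1/4}.
\end{equation}
After adding the summand of weight $\delta$, the bound becomes $3(1-\delta)r^{1/4}+\delta Q_\lambda(\rho,\sigma)$. This is at most $4\theta_\lambda^{1/4}$, since $(1-\delta)r\leq\theta_\lambda$.
\end{IEEEproof}

\begin{theorem}[Instance-Optimal Contraction]\label{thm:contraction}
For all distinct states $\rho,\sigma$ and all $\eps>0$, $\delta\in[0,1)$, and $\lambda\in(0,1/2]$,
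\begin{equation}\label{eq:Hell}
1-x_{\mathrm{priv}}\ \asymp\ 1-x_{\mathrm{cont}}\ \asymp\ \lambda\Psi_\lambda
\end{equation}
and
\begin{equation}\label{eq:Renyi}
\sup_{\cA\in\cB^{\eps,\delta}}D_{1-\lambda}(\cA(\rho)\|\cA(\sigma))\ \asymp\ \min_\omega D_{1-\lambda}(\cR_\omega(\rho)\|\cR_\omega(\sigma))\ \asymp\ \Gamma_\lambda .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $L\in\{1,2,\dots,\infty\}$. Since $S_L^\kappa\leq S_L$,
\begin{equation}\label{eq:mix}
\tfrac12\left(S_L^\kappa+\delta S_L\right)\leq(1-\delta)S_L^\kappa+\delta S_L\leq S_L^\kappa+\delta S_L .
\end{equation}

\underline{Converse bound:}
By Lemma~\ref{lem:basic}(d) with $j=3$ and Proposition~\ref{prop:converse}, every $\cA\in\cB^{\eps,\delta}$ satisfies
\begin{equation}\label{eq:S1}
S_L(\cA(\rho)\|\cA(\sigma))\leq3\sum_{m<L}\chi_{8^m}(\cA(\rho)\|\cA(\sigma))\leq210\left(S_L^\kappa+\delta S_L\right).
\end{equation}

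\underline{Achievability bound:}
By Lemma~\ref{lem:basic}(c),(d), Proposition~\ref{prop:mech}, and \eqref{eq:mix},
\begin{equation}\label{eq:S2}
S_L(\cA_*^\delta(\rho)\|\cA_*^\delta(\sigma))\geq\frac{1-\delta}{45000}S_L^\kappa+\delta S_L\gtrsim S_L^\kappa+\delta S_L .
\end{equation}

\underline{Contamination:}
By Proposition~\ref{prop:cont} and Lemma~\ref{lem:basic}(d) with $j=2$,
\begin{equation}\label{eq:S3}
\tfrac14S_L^\kappa\leq\inf_\omega S_L(\rho_\omega\|\sigma_\omega)\leq4S_L^\kappa .
\end{equation}
Lemma~\ref{lem:basic}(c) and \eqref{eq:mix} then give $\inf_\omega S_L(\cR_\omega(\rho)\|\cR_\omega(\sigma))\asymp S_L^\kappa+\delta S_L$. Taking $L=\lceil1/\lambda\rceil$ and applying Lemma~\ref{lem:dyadic} to the output pairs proves \eqref{eq:Hell}.

\underline{Passing to logarithms:}
For $x\in(0,1]$ and $y=\ln(1/x)$, we have $y/(1+y)\leq1-x\leq\min\{1,y\}$. Hence
\begin{equation}\label{eq:log}
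\ln(1/x)\leq(1-x)\ln(e/x)\leq2\ln(1/x).
\end{equation}
If $\theta_\lambda\leq x\leq4\theta_\lambda^{1/4}$, then also
\begin{equation}\label{eq:log2}
\ln(e/x)\leq\ln(e/\theta_\lambda)\leq1+4\ln4+4\ln(1/x)\leq7\ln(e/x).
\end{equation}
By Lemma~\ref{lem:far} and \eqref{eq:Hell}, both $x=x_{\mathrm{priv}}$ and $x=x_{\mathrm{cont}}$ satisfy $\ln(1/x)\asymp\lambda\Gamma_\lambda$. This is \eqref{eq:Renyi}.
\end{IEEEproof}

\begin{corollary}[Bures Distance and Relative Entropy]\label{cor:Stein}
With the convention $0\cdot\infty=0$,
\begin{align}
\sup_{\cA\in\cB^{\eps,\delta}}d_B^2(\cA(\rho),\cA(\sigma))&\asymp\chi_1^\kappa+\delta\,d_B^2(\rho,\sigma),\\
\sup_{\cA\in\cB^{\eps,\delta}}D(\cA(\rho)\|\cA(\sigma))&\asymp\sum_{m=0}^{J-1}\chi_{2^m}^\kappa+\delta D(\rho\|\sigma)
\asymp\inf_\omega D(\rho_\omega\|\sigma_\omega)+\delta D(\rho\|\sigma).\label{eq:Stein}
\end{align}
\end{corollary}

\begin{IEEEproof}
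The first relation is \eqref{eq:Hell} at $\lambda=1/2$, because $S_2^\kappa\asymp\chi_1^\kappa$ and $S_2\asymp1-Q_{1/2}\asymp d_B^2$. For the second, take $L=\infty$ in \eqref{eq:S1}--\eqref{eq:S3}, and use Lemma~\ref{lem:dyadic} and Lemma~\ref{lem:basic}(e).
\end{IEEEproof}

By the quantum Stein lemma \cite{HP,ON}, the left side of \eqref{eq:Stein} is the best type~II error exponent, at fixed type~I error, that can be reached by applying one private channel to every copy.

\section{Applications to Private Quantum Hypothesis Testing}\label{sec:testing}

\subsection{Quantum Hypothesis Testing under Channel Constraints}

\textit{Problem setup}: There are $n$ copies of an unknown state $\xi\in\{\rho,\sigma\}$, and each reaches the tester through a channel from a set $\cC$. The tester may err with probability at most $\alpha_1$ when $\xi=\rho$, and at most $\alpha_2$ when $\xi=\sigma$. Let $\SC^{\cC}(\alpha_1,\alpha_2)$ be the least $n$ for which this is possible by applying one channel $\cA\in\cC$ to all copies and measuring the outputs jointly.

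In an \emph{adaptive} protocol, the tester keeps a quantum memory, whose initial state does not depend on $\xi$. In each round the tester applies an instrument to the memory, uses its outcome $j$ to select $\cA_j\in\cC$, and adds $j$ and $\cA_j(\xi)$ to the memory. A final measurement gives the decision. Let $\SC^{\cC}_{\mathrm{ad}}(\alpha_1,\alpha_2)$ be the least number of rounds needed. This model includes the use of different channels for different copies.

For $\cC=\cB^{\eps,\delta}$ we write $\SC^{\eps,\delta}_{(\rho,\sigma)}$ and $\SC^{\eps,\delta}_{\mathrm{ad},(\rho,\sigma)}$. When $\cC$ contains only the identity channel, we write $\SC_{(\rho,\sigma)}$. After exchanging the states if necessary, we assume
\begin{equation}\label{eq:lambda}
0<\alpha_2\leq\alpha_1\leq\frac13,\qquad\lambda:=\frac{\ln\alpha_1}{\ln(\alpha_1\alpha_2)}\in\left(0,\frac12\right].
\end{equation}
This choice gives $\alpha_2^\lambda=\alpha_1^{1-\lambda}$, and $\ln(1/\alpha_1)/\lambda$ lies between $\ln(1/\alpha_2)$ and $2\ln(1/\alpha_2)$. The next lemma is a quantum version of \cite[Theorems~2 and~3]{KPJ}.

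\begin{lemma}[From R\'enyi Divergence to Sample Complexity]\label{lem:testing}
Assume \eqref{eq:lambda}, and suppose that $E:=\sup_{\cA\in\cC}D_{1-\lambda}(\cA(\rho)\|\cA(\sigma))$ lies in $(0,\infty)$. Then
\begin{equation}
\left\lceil\frac{\ln(1/\alpha_2)}{123E}\right\rceil\leq\SC^{\cC}_{\mathrm{ad}}(\alpha_1,\alpha_2)\leq\SC^{\cC}(\alpha_1,\alpha_2)\leq\left\lceil\frac{8\ln(1/\alpha_2)}{E}\right\rceil .
\end{equation}
\end{lemma}

\begin{IEEEproof}
\underline{Upper bound:}
Choose $\cA\in\cC$ whose output divergence is at least $E/2$. If $n\geq8\ln(1/\alpha_2)/E$, then
\begin{equation}
Q_\lambda(\cA(\rho),\cA(\sigma))^n\leq e^{-n\lambda E/2}\leq\alpha_1^2\leq\alpha_1^{1-\lambda}\alpha_2^\lambda .
\end{equation}
Apply \eqref{eq:Chernoff} to the $n$ outputs with $\gamma=\alpha_1/\alpha_2$. The resulting test has errors $a,b$ with $a+\gamma b\leq\alpha_1$. Thus $a\leq\alpha_1$ and $b\leq\alpha_2$.

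\underline{Lower bound:}
Consider $Q_\lambda$ between the memory states under the two hypotheses. Initially it equals one. An instrument cannot decrease it, and produces states $\bigoplus_j\mu_j$ and $\bigoplus_j\nu_j$. After the new message is appended, its value is
\begin{equation}
\sum_jQ_\lambda(\mu_j,\nu_j)\,Q_\lambda(\cA_j(\rho),\cA_j(\sigma))\geq e^{-\lambda E}\sum_jQ_\lambda(\mu_j,\nu_j).
\end{equation}
So after $N$ rounds it is at least $e^{-N\lambda E}$.

Now run a successful $n$-round protocol $41$ times independently and take the majority. By the Chernoff bound, the new errors are at most $(4\alpha_i(1-\alpha_i))^{41/2}\leq\alpha_i^2$. Here we used $4\alpha(1-\alpha)\leq\alpha^{1/10}$ for $\alpha\leq1/3$. By \eqref{eq:binary},
\begin{equation}
e^{-41n\lambda E}\leq\alpha_1^{2(1-\lambda)}+\alpha_2^{2\lambda}\leq2\alpha_1\leq\alpha_1^{1/3}.
\end{equation}
Hence $n\geq\ln(1/\alpha_1)/(123\lambda E)\geq\ln(1/\alpha_2)/(123E)$.
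\end{IEEEproof}

\subsection{Sample Complexity under Privacy Constraints}

\begin{theorem}[Characterization of Private Sample Complexity]\label{thm:SC}
Let $\rho\neq\sigma$ be states, let $\eps>0$ and $\delta\in[0,1)$, and let $\alpha_1,\alpha_2,\lambda$ be as in \eqref{eq:lambda}. With $\cR_\omega$ from \eqref{eq:R} and $\Gamma_\lambda$ from \eqref{eq:Gamma}, and with all sample complexities evaluated at $(\alpha_1,\alpha_2)$,
\begin{equation}\label{eq:main}
\SC^{\eps,\delta}_{(\rho,\sigma)}\ \asymp\ \SC^{\eps,\delta}_{\mathrm{ad},(\rho,\sigma)}\ \asymp\ \max_\omega\SC_{(\cR_\omega(\rho),\cR_\omega(\sigma))}\ \asymp\ \left\lceil\frac{\ln(1/\alpha_2)}{\Gamma_\lambda}\right\rceil .
\end{equation}
\end{theorem}

\begin{IEEEproof}
We have $0<\Gamma_\lambda<\infty$. For the first two terms, apply Lemma~\ref{lem:testing} with $\cC=\cB^{\eps,\delta}$ and use \eqref{eq:Renyi}. For the third, note that $\cR_\omega(\rho)$ and $\cR_\omega(\sigma)$ are distinct and not orthogonal. Apply Lemma~\ref{lem:testing} with $\cC=\{\cR_\omega\}$, maximize over $\omega$, and use \eqref{eq:Renyi} again.
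\end{IEEEproof}

In the formulation of \cite{NW}, the states have prior probabilities $p$ and $q=1-p$, and the average error must be at most $\alpha$. Denote the resulting sample complexity by $\SC^{\eps,\delta}_{(\rho,\sigma)}(\alpha,p,q)$.

\begin{corollary}[Arbitrary Priors]
Let $0<p\leq q$ and $0<\alpha\leq p/3$, and put $\lambda=\ln(p/\alpha)/\ln(pq/\alpha^2)$. Then
\begin{equation}
\SC^{\eps,\delta}_{(\rho,\sigma)}(\alpha,p,q)\asymp\left\lceil\frac{\ln(q/\alpha)}{\Gamma_\lambda}\right\rceil .
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $\alpha_1=\alpha/p$ and $\alpha_2=\alpha/q$. An average error of at most $\alpha$ forces errors of at most $(\alpha_1,\alpha_2)$. Conversely, errors of at most $(\alpha_1^2,\alpha_2^2)$ give an average error of at most $\alpha(\alpha_1+\alpha_2)\leq\alpha$. Both pairs have the same $\lambda$, so Theorem~\ref{thm:SC} gives matching bounds.
\end{IEEEproof}

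\begin{remark}[Order-Optimal Mechanisms]
If $\theta_\lambda\geq2^{-16}$, then $\Gamma_\lambda\asymp\Psi_\lambda$, and $\cA_*^\delta$ is order optimal by \eqref{eq:S2}. Otherwise $4\theta_\lambda^{1/4}\leq\theta_\lambda^{1/8}$, and the mechanism of Lemma~\ref{lem:far} is order optimal. For $\delta=0$, messages of $2\log_2(1+\eps)+O(1)$ qubits therefore always suffice, whatever the input dimension.
\end{remark}

\begin{remark}[Value of Approximate Privacy]\label{rem:delta}
Suppose that $Q_\lambda(\rho,\sigma)\geq1/2$. Then $\Gamma_\lambda\asymp\Psi_\lambda$, and Lemma~\ref{lem:dyadic} gives $\Psi_\lambda\lesssim S_{\lceil1/\lambda\rceil}\asymp D_{1-\lambda}(\rho\|\sigma)\leq1/\lambda$. Since $\lambda\ln(1/\alpha_2)\geq\frac12\ln3$, the ceilings can be dropped, and
\begin{equation}
\frac1{\SC^{\eps,\delta}_{(\rho,\sigma)}}\asymp\frac1{\SC^{\eps,0}_{(\rho,\sigma)}}+\frac{\delta}{\SC_{(\rho,\sigma)}} .
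\end{equation}
Up to constants, the best use of $\delta$ is to release a $\delta$ fraction of the copies unchanged.
\end{remark}

\begin{corollary}[Sample Complexity for Pure States]\label{cor:pure}
If $\rho$ and $\sigma$ are pure and $0<T^2\leq1/2$, then, under \eqref{eq:lambda},
\begin{equation}
\SC^{\eps,\delta}_{(\rho,\sigma)}(\alpha_1,\alpha_2)\asymp\frac{\ln(1/\alpha_2)}{T^2\left(\min\{\eps^2,\eps,1/\lambda\}+\delta/\lambda\right)} .
\end{equation}
\end{corollary}

\begin{IEEEproof}
Here $Q_\lambda=1-T^2\geq1/2$. By Remark~\ref{rem:delta}, it suffices to estimate $\Psi_\lambda=S_L^\kappa+\delta S_L$, where $L=\lceil1/\lambda\rceil$. Formula \eqref{eq:spectral} gives $\chi_t=(1+1/t)T^2$, so $S_L\asymp T^2/\lambda$. For $\eps<1$, Lemma~\ref{lem:basic}(b) gives $S_L^\kappa\asymp\eps^2T^2$.

Let $\eps\geq1$. Write $\rho=|\psi\rangle\!\langle\psi|$ and $\sigma=|0\rangle\!\langle0|$ with $|\psi\rangle=\sqrt{1-T^2}\,|0\rangle+T|1\rangle$. The operator $X=|\psi\rangle\!\langle1|$ has $\ev{X}{\Delta}=T$ and $c_t^\kappa(X)=1+t\kappa$, which is at most $4$ for $t\leq K$. Hence $T^2/4\leq\chi^\kappa_{2^m}\leq2T^2$ for $m<J$. With Lemma~\ref{lem:basic}(e), this gives $S_L^\kappa\asymp T^2\min\{L,J\}\asymp T^2\min\{1/\lambda,\eps\}$.
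\end{IEEEproof}

\subsection{Quantum Outputs versus Private Measurements}

Let $\cB^\eps_{\mathrm{cl}}\subset\cB^\eps$ consist of the channels whose outputs are diagonal in a fixed basis. These are the $\eps$-QLDP measurements. Write $\SC^{\mathrm{cl}}$ for the sample complexity with $\cC=\cB^\eps_{\mathrm{cl}}$. By Lemma~\ref{lem:testing}, adaptivity changes it by at most a constant factor.

\begin{theorem}[Advantage of Quantum Outputs]\label{thm:adv}
Let $\delta=0$ and assume \eqref{eq:lambda}. For all $\eps>0$,
\begin{equation}
\sup_{\rho\neq\sigma}\ \frac{\SC^{\mathrm{cl}}_{(\rho,\sigma)}(\alpha_1,\alpha_2)}{\SC^{\eps,0}_{(\rho,\sigma)}(\alpha_1,\alpha_2)}\ \asymp\ \min\left\{1+\eps,\frac1\lambda\right\},
\end{equation}
where the supremum is over states of all dimensions. For $\eps\geq1$, this order is attained by every pair of pure states with $0<T\leq e^{-\eps}$.
\end{theorem}

\begin{IEEEproof}
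Put $R:=\min\{1+\eps,1/\lambda\}$.

\underline{Upper bound:}
For any two states, some measurement preserves their fidelity \cite{FC}. Follow $\cA_*$ by such a measurement, and call the resulting output distributions $u$ and $w$. The composite channel lies in $\cB^\eps_{\mathrm{cl}}$, and
\begin{equation}
Q_{1/2}(u,w)=\sqrt{F(\cA_*(\rho),\cA_*(\sigma))}\leq\sqrt{Q_{1/2}(\cA_*(\rho),\cA_*(\sigma))}.
\end{equation}
Lemma~\ref{lem:dyadic} and Proposition~\ref{prop:mech} with $m=0$ now give $1-Q_{1/2}(u,w)\gtrsim\chi_1^\kappa$. By convexity in $\lambda$, we have $1-Q_\lambda(u,w)\geq2\lambda(1-Q_{1/2}(u,w))$. Lemma~\ref{lem:basic}(a),(e) gives $\Psi_\lambda\lesssim R\chi_1^\kappa$. Thus
\begin{equation}
x:=\inf_{\cA\in\cB^\eps_{\mathrm{cl}}}Q_\lambda(\cA(\rho),\cA(\sigma))
\end{equation}
satisfies $1-x\gtrsim\lambda\Psi_\lambda/R$. Binary mechanisms lie in $\cB^\eps_{\mathrm{cl}}$, so Lemma~\ref{lem:far} shows that $\theta_\lambda\leq x\leq4\theta_\lambda^{1/4}$. By \eqref{eq:log} and \eqref{eq:log2}, $\ln(1/x)\gtrsim\lambda\Gamma_\lambda/R$. Lemma~\ref{lem:testing} and Theorem~\ref{thm:SC} then bound the ratio by a constant multiple of $R$.

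\underline{Lower bound:}
The ratio is always at least one, so we may assume $\eps\geq1$. Let $\rho,\sigma$ be pure with $0<T\leq1/K$, and let $u,w$ be their images under some $\cA\in\cB^\eps_{\mathrm{cl}}$. The vector $(u-w)/T$ is a difference of two output distributions, each at most $Kw$ entrywise. Hence $u\leq2w$, and
\begin{equation}
\chi_t(u\|w)\leq\sum_{y:\,w_y>0}\frac{(u_y-w_y)^2}{tw_y}\leq\frac6t\sum_y\left(\sqrt{u_y}-\sqrt{w_y}\right)^2=\frac{12}t\left(1-Q_{1/2}(u,w)\right)\leq\frac{12T^2}t .
\end{equation}
The last step uses data processing and $Q_{1/2}(\rho,\sigma)=1-T^2$. Lemma~\ref{lem:dyadic} gives $1-Q_\lambda(u,w)\leq96\lambda T^2$. Since also $Q_\lambda(u,w)\geq1-T^2\geq1/2$, we get $D_{1-\lambda}(u\|w)\lesssim T^2$. By Lemma~\ref{lem:testing}, $\SC^{\mathrm{cl}}\gtrsim\ln(1/\alpha_2)/T^2$. Comparing with Corollary~\ref{cor:pure} finishes the proof.
\end{IEEEproof}

Private measurements are thus order optimal when $\eps$ is bounded, or when $\ln(1/\alpha_1)$ and $\ln(1/\alpha_2)$ are comparable. When neither holds, they can lose an unbounded factor.

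\section{Concluding Remarks and Future Directions}\label{sec:conclusion}

For binary quantum hypothesis testing, local privacy and least favorable contamination at rate $e^{-\eps}$ have the same cost up to universal constants. The equivalence covers approximate privacy, unbalanced errors, and adaptively chosen channels, and in general it requires mechanisms with quantum outputs.

Several questions remain. We made no attempt to optimize the constants, and we do not determine the exact private Stein exponent. Our formula is not uniform as the error probabilities approach those of guessing. Finally, our adaptive protocols use classical feedback and access each copy once. It would be interesting to know whether \eqref{eq:main} persists when the tester can also send quantum messages to the data holders.

\appendices

\section{Properties of the Regularized Divergences}\label{app:basic}

We prove Lemma~\ref{lem:basic}. For $k>0$, the objective in \eqref{eq:chi} tends to $-\infty$ as $\|X\|\to\infty$, so the supremum is attained. For $k=0$, put $X_{ij}:=\langle e_i|X|f_j\rangle$ and $\Delta_{ij}:=\langle e_i|\Delta|f_j\rangle=(r_i-s_j)\langle e_i|f_j\rangle$. The objective equals
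\begin{equation}
\sum_{i,j}\left(2\re\left[\overline{\Delta_{ij}}X_{ij}\right]-(r_i+ts_j)|X_{ij}|^2\right).
\end{equation}
It is maximized by $X_{ij}=\Delta_{ij}/(r_i+ts_j)$, which proves attainment and (c).

Part (a) follows from \eqref{eq:ratio}, because $c_t^k(X)$ is non-decreasing in $t$ and $k$, while $c_t^k(X)/t$ is non-increasing in $t$.

For the lower bound in (b), take $X=\operatorname{sgn}(\Delta)$ in \eqref{eq:ratio}. For the upper bound, use $|\ev{X}{\Delta}|\leq2T\|X\|$.

For (d), part (a) gives $\chi^k_{2^m}\leq\chi^k_{2^{j\lfloor m/j\rfloor}}$, and each value of $\lfloor m/j\rfloor$ occurs at most $j$ times.

For (e), part (b) and $2^J\geq K$ bound the sum by $8T^2/(K\kappa)$. Since $2+\kappa\leq3K\kappa$, part (b) also gives $\chi_1^\kappa\geq4T^2/(3K\kappa)$.

\section{Proof of the Dyadic Decomposition}\label{app:dyadic}

We prove Lemma~\ref{lem:dyadic}. Start from the standard formula
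\begin{equation}
x^{1-\lambda}=\frac{\sin\pi\lambda}{\pi}\int_0^\infty\frac{x}{x+t}\,t^{-\lambda}\,\mathrm{d}t .
\end{equation}
The function $x\mapsto x/(x+t)$ lies below its tangent at $x=1$ by exactly $t(x-1)^2/((1+t)^2(x+t))$. Subtract the formula from its tangent at $x=1$, put $x=r/s$, and multiply by $s$. This gives
\begin{equation}
(1-\lambda)r+\lambda s-r^{1-\lambda}s^\lambda=\frac{\sin\pi\lambda}{\pi}\int_0^\infty\frac{(r-s)^2}{r+ts}\,\frac{t^{1-\lambda}}{(1+t)^2}\,\mathrm{d}t .
\end{equation}
The identity extends to all $r,s\geq0$ by dominated convergence. Summing with the weights $|\langle e_i|f_j\rangle|^2$ and using \eqref{eq:spectral}, we obtain
\begin{equation}\label{eq:integral}
1-Q_\lambda=\frac{\sin\pi\lambda}{\pi}\int_0^\infty\chi_t\,\frac{t^{1-\lambda}}{(1+t)^2}\,\mathrm{d}t,\qquad\frac{2\lambda}\pi\leq\frac{\sin\pi\lambda}\pi\leq\lambda .
\end{equation}

\underline{Upper bound:}
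For $t\leq1$ we have $t\chi_t\leq\chi_1$, so this range contributes at most $\chi_1\int_0^1t^{-\lambda}\,\mathrm{d}t\leq2S_L$ to the integral. The range $t\geq1$ contributes at most $\ln2\sum_{m\geq0}2^{-m\lambda}\chi_{2^m}$. Write $m=jL+i$ with $0\leq i<L$. Then $2^{-m\lambda}\leq2^{-j}$ and $\chi_{2^m}\leq\chi_{2^i}$, so this contribution is at most $(2\ln2)S_L$. Hence $1-Q_\lambda\leq4\lambda S_L$.

\underline{Lower bound:}
Let $m<L$ and $t\in[2^m,2^{m+1}]$. Then $\chi_t\geq\chi_{2^m}/2$. Since $L\lambda\leq3/2$, we also have $t^{1-\lambda}/(1+t)^2\geq2^{-3/2}/(4t)$. By \eqref{eq:integral},
\begin{equation}
1-Q_\lambda\geq\frac{2\lambda}\pi\cdot\frac{2^{-3/2}\ln2}{8}\,S_L\geq\frac\lambda{60}S_L .
\end{equation}
Dividing both bounds by $\lambda$ and letting $\lambda\to0$ gives the statement for the relative entropy.

\end{document}
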